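\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Fn}{\mathrm{F}}
\newcommand{\La}{L_{\mathrm{adj}}}
\newcommand{\prox}{\mathrm{prox}_{\varphi/\lambda}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Achieving Convergence for Straight-Through Training\\ with Hard Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much damping the straight-through estimator (STE) needs in order to converge when the quantizer or pruning rule is discontinuous. Damped STE, which is used in sparse and quantization-aware training, is a stochastic normal map method for a nonconvex regularizer. Suppose that the damping exceeds the curvature of the loss on the feasible set. Then, for every closed feasible set and with one sample per iteration, the mean squared normal map decays at the optimal rate $\mathcal{O}(T^{-1/2})$, with no error floor. With diminishing stepsizes, quantized weights almost surely stop changing after finitely many iterations. The threshold is exact for every nonconvex feasible set. On finite sets, noise of full support lowers the threshold to the curvature between adjacent points, which can be smaller by a factor of the dimension. This second threshold is also exact.
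\end{abstract}

\section{Introduction}

Quantized and sparse neural networks are commonly trained with the straight-through estimator (STE) \cite{bengio,courbariaux}. The method stores latent weights $z$, evaluates a stochastic gradient at the quantized or pruned weights $x=Q(z)$, and applies that gradient to $z$. The underlying problem is
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \psi(x):=f(x)+\varphi(x),
\end{equation}
where $f$ is a smooth loss. Typically $\varphi$ is the indicator of a grid or of a set of sparse vectors, and $Q$ returns a nearest point of that set.

We assume no form of convexity for $\varphi$. Given $\lambda>0$, the quantizer $Q$ may be any Borel selection of
\[
\prox(z):=\arg\min_{x\in\R^d}\ \varphi(x)+\frac{\lambda}{2}\norm{x-z}^2 .
\]
The loss is accessed through unbiased stochastic gradients $g(x;\xi)$ of bounded variance.

Plain STE need not converge, because a weight can jump between two levels forever \cite{bai,nagel}. A common remedy pulls the latent weights toward the quantized ones:
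\begin{equation}\label{eq:ste}
x_t=Q(z_t),\qquad z_{t+1}=z_t-\eta_t\big[g(x_t;\xi_t)+\lambda(z_t-x_t)\big].
\end{equation}
This damping term appears in SR-STE for $N{:}M$ sparsity \cite{zhou}, in oscillation dampening \cite{nagel}, and in CAGE \cite{cage}. The available theory does not show that it works. Existing guarantees (i) leave an error floor set by the quantization or pruning error \cite{li,lin}, (ii) need a Lipschitz continuous $Q$ \cite{cage,qiu,huang}, which excludes rounding and pruning, or (iii) concern proximal methods with large batches and no latent weights \cite{xu}. We therefore ask:
\begin{center}
\textit{How much damping makes STE converge when the quantizer is discontinuous?}
\end{center}

We answer this question with two exact thresholds. Our starting point is the idea behind FedNMap, the federated method of Huang, Pu, and Johansson \cite{huang}. They update the preimage $z$ along the normal map, with a proximal parameter that is independent of the stepsize, so that the update stays unbiased. They then follow the objective plus a normal map residual over windows of several steps. Update \eqref{eq:ste} has exactly this form. The obstacle is that their estimates need a Lipschitz proximal operator. When $Q$ jumps, the normal map jumps, and so does their Lyapunov function. We choose the residual so that the jumps of the two terms cancel, and we develop a multistep argument that needs no continuity of $Q$.

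\subsection{Related Works}

The theory of undamped STE is mostly about neighborhoods of solutions. Li et al.\ \cite{li} analyze BinaryConnect for convex losses, and Lin et al.\ \cite{lin} treat pruning for nonconvex losses. Both bounds contain a term that does not vanish with the number of iterations. Bai et al.\ \cite{bai} relate STE to dual averaging and give a one-dimensional example of nonconvergence. Dockhorn et al.\ \cite{dockhorn} extend this viewpoint to proximal quantizers. For damped STE, Tabesh et al.\ \cite{cage} obtain the rate $\mathcal{O}(T^{-1/2})$ by modeling the quantization error as the gradient of a smooth function.

Methods without latent weights can handle nonconvex regularizers if the noise is reduced. Minibatch proximal gradient needs $\mathcal{O}(\varepsilon^{-4})$ samples, in batches of order $\varepsilon^{-2}$ \cite{xu}. Stochastic iterative hard thresholding converges to a neighborhood determined by the noise \cite{nguyen}, and growing batches remove this neighborhood \cite{zyf}. Liu and Barber \cite{liu} found the exact sparsity overhead of deterministic hard thresholding.

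The normal map is due to Robinson \cite{robinson}. Qiu, Jiang, and Milzarek \cite{qiu} analyze the stochastic normal map method for convex $\varphi$, where every $\lambda>0$ is admissible. They use time windows and the merit function of \cite{ouyang}. Weakly convex regularizers are covered in \cite{huang}. For convex $\varphi$, the same recursion also arises by averaging quadratic surrogates \cite{mairal,dieuleveut}. Table~\ref{tab:comp} summarizes the comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Method & $Q$ or $\varphi$ & Loss & Batch & Guarantee\\
\midrule
BinaryConnect \cite{li} & grid & convex & $1$ & error floor\\
Pruning with feedback \cite{lin} & pruning & nonconvex & $1$ & error floor\\
CAGE \cite{cage} & Lipschitz $Q$ & nonconvex & $1$ & $\mathcal{O}(\varepsilon^{-4})$\\
Normal map methods \cite{qiu,huang} & (weakly) convex $\varphi$ & nonconvex & $1$ & $\mathcal{O}(\varepsilon^{-4})$\\
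Proximal gradient \cite{xu} & nonconvex $\varphi$ & nonconvex & $\varepsilon^{-2}$ & $\mathcal{O}(\varepsilon^{-4})$\\
\midrule
This work, $\lambda>L$ & nonconvex $\varphi$ & nonconvex & $1$ & $\mathcal{O}(\varepsilon^{-4})$, freezing\\
This work, generic $\lambda\ge\La$ & finite set & nonconvex & $1$ & freezing\\
\bottomrule
\end{tabular}
\caption{Guarantees for problem \eqref{eq:P}. The complexities count samples. ``Freezing'' means that weights on a finite set or grid are almost surely constant after finitely many iterations. The last row needs noise of full support.}
\label{tab:comp}
\end{table}

\subsection{Main Contribution}

Let $L$ bound the curvature of $f$ between feasible points. Our results are as follows.
\begin{itemize}
\item \textit{Optimal rate with a hard quantizer.} For $\lambda>L$, damped STE makes the normal map smaller than $\varepsilon$ within $\mathcal{O}(\varepsilon^{-4})$ single-sample iterations (Theorem~\ref{thm:ncvx}). Under restricted strong convexity, its sparse version competes with the best sparser model at the rate $\mathcal{O}(\log T/T)$ (Theorem~\ref{thm:rsc}).
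\item \textit{Oscillations stop.} The normal map converges to zero almost surely, although it is discontinuous. Quantized weights therefore freeze in finite time, with no margin or nondegeneracy condition (Theorem~\ref{thm:as}).
\item \textit{A lower threshold under rich noise.} On a finite set, it is enough that a generic $\lambda$ dominates the curvature $\La$ between adjacent points (Theorem~\ref{thm:adj}). On a grid this is a coordinatewise curvature.
\item \textit{Exactness.} Neither threshold can be lowered, on any nonconvex feasible set to which it applies (Theorem~\ref{thm:lower}).
\end{itemize}
We know of no earlier result of this kind for STE with a discontinuous quantizer and a general smooth loss.

\subsection{Notation and Assumptions}

We write $\cX:=\{x:\varphi(x)<\infty\}$, use the Euclidean norm, and denote the convex conjugate of $h$ by $h^*$. The initial point $z_0$ is deterministic. We set $\cF_t:=\sigma(\xi_0,\dots,\xi_{t-1})$, $\E_t:=\E[\,\cdot\,|\cF_t]$, and $\delta_t:=g(x_t;\xi_t)-\nabla f(x_t)$.

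The first assumption describes the stochastic gradients.
\begin{assumption}\label{as:noise}
The samples $\xi_t$ are i.i.d. There is $\sigma>0$ such that $\E[g(x;\xi)]=\nabla f(x)$ and $\E\norm{g(x;\xi)-\nabla f(x)}^2\le\sigma^2$ for all $x\in\cX$.
\end{assumption}

The second involves only feasible points. For sparse vectors, $L$ is the restricted smoothness constant.
\begin{assumption}\label{as:smooth}
The function $f:\R^d\to\R$ is differentiable. There are $L,\bar L>0$ such that for all $x,x'\in\cX$,
\[
f(x')\le f(x)+\ip{\nabla f(x),x'-x}+\frac L2\norm{x'-x}^2,\qquad
\norm{\nabla f(x')-\nabla f(x)}\le\bar L\norm{x'-x}.
\]
\end{assumption}

The third admits the indicator of any nonempty closed set, as well as the $\ell_0$ and rank penalties.
\begin{assumption}\label{as:phi}
The function $\varphi$ is proper, lower semicontinuous, and bounded below, and $\psi^*:=\inf\psi>-\infty$.
\end{assumption}

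The last assumption is used only in Theorem~\ref{thm:adj}. It can be enforced by adding independent Gaussian noise of arbitrarily small variance.
\begin{assumption}\label{as:support}
For each $x\in\cX$, the law of $g(x;\xi)$ gives positive mass to every open ball.
\end{assumption}

For $\lambda>L$ we define
\begin{equation}\label{eq:const}
\mu:=\frac{\lambda-L}{2},\qquad \Lambda:=\mu+\frac{(\lambda+\bar L)^2}{\mu}.
\end{equation}
If $\nabla f$ is $L$-Lipschitz on all of $\R^d$, we instead use the better values $\mu:=\lambda-L$ and $\Lambda:=\lambda+L$. In both cases $0<\mu<\Lambda$.

\section{Damped STE: Quantized Training with Normal Map-Based Updates}

Define the normal map of \eqref{eq:P} by
\[
\Fn(z):=\nabla f(Q(z))+\lambda\big(z-Q(z)\big),\qquad \Fn_t:=\Fn(z_t).
\]
Update \eqref{eq:ste} then reads $z_{t+1}=z_t-\eta_t(\Fn_t+\delta_t)$. It is an unbiased step along $\Fn$, however irregular $Q$ may be. Algorithm~\ref{alg} states the method.

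We call $x$ \textit{$\lambda$-stationary} if $x\in\prox(x-\nabla f(x)/\lambda)$, that is, if
\begin{equation}\label{eq:stat}
\varphi(x')+\ip{\nabla f(x),x'-x}+\frac\lambda2\norm{x'-x}^2\ge\varphi(x)\qquad\text{for all }x'.
\end{equation}
This is the stationarity notion of \cite{beck}. Every global minimizer satisfies it when $\lambda\ge L$, and it becomes stronger as $\lambda$ decreases. It implies $0\in\partial\psi(x)$, and it remains informative on discrete sets, where $0\in\partial\psi(x)$ holds at every point. Since $z_t=x_t-(\nabla f(x_t)-\Fn_t)/\lambda$, the point $x_t$ is exactly $\lambda$-stationary for the loss $f-\ip{\Fn_t,\cdot}$. We therefore measure progress by $\norm{\Fn_t}$.

\begin{algorithm}[t]
\caption{Damped STE}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $z_0$, the damping $\lambda$, and stepsizes $\eta_t$.
\FOR{$t=0,1,2,\dots$}
\STATE Set $x_t=Q(z_t)$ and draw one sample $\xi_t$.
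\STATE Set $z_{t+1}=z_t-\eta_t[g(x_t;\xi_t)+\lambda(z_t-x_t)]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with Existing Algorithms}

\textit{Comparison with SR-STE \cite{zhou}.} Let $Q$ keep the $N$ entries of largest magnitude in each block of $M$. Then $z-Q(z)$ is the vector of pruned weights. Thus \eqref{eq:ste} applies weight decay to the pruned weights only, which is the SR-STE rule.

\textit{Comparison with \cite{nagel,cage}.} Let $Q$ round to a grid. Then $\lambda(z-Q(z))$ is the gradient of $\frac\lambda2\mathrm{dist}(z,\cX)^2$ wherever that gradient exists. Apart from clipping and the choice of base optimizer, this is the correction used in both works.

\textit{Comparison with proximal methods.} For $\eta_t=1/\lambda$, update \eqref{eq:ste} becomes $x_{t+1}=Q(x_t-g(x_t;\xi_t)/\lambda)$. A single parameter then governs both the noise level and the strength of \eqref{eq:stat}, and small steps make \eqref{eq:stat} vacuous on a finite set. Keeping $\eta_t$ and $\lambda$ separate, as FedNMap does with $\gamma=1/\lambda$, removes this conflict.

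\section{Convergence Results}

We first treat $\lambda>L$, then the lower threshold on finite sets, and finally the converse. For $\lambda>L$, let $\Delta:=\psi(x_0)-\psi^*+\norm{\Fn_0}^2/(2\mu)$.

Theorem~\ref{thm:ncvx} gives the rate for general nonconvex problems.

\begin{theorem}\label{thm:ncvx}
Suppose Assumptions \ref{as:noise}--\ref{as:phi} hold, $\lambda>L$, and $\eta_t\equiv\eta\le\mu/(\lambda\Lambda)$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\Fn_t}^2\le\frac{2\Lambda\Delta}{\lambda\eta T}+\frac{\lambda\Lambda\eta\sigma^2}{\mu}.
\]
If $\nabla f$ is $L$-Lipschitz on $\R^d$, $\lambda=2L$, and $\eta=\min\{1/(6L),\sqrt{\Delta/(2L\sigma^2T)}\}$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\Fn_t}^2\le 9\sqrt{\frac{L\Delta\sigma^2}{T}}+\frac{18L\Delta}{T}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:ncvx}.\end{proof}

\begin{remark}
The resulting sample complexity is $\mathcal{O}(L\Delta\sigma^2\varepsilon^{-4}+L\Delta\varepsilon^{-2})$. Its constants involve neither the dimension nor the size of the jumps of $Q$. For $\varphi\equiv0$ we have $\Fn=\nabla f$ and $\Delta\le2(\psi(x_0)-\psi^*)$, so the complexity matches the lower bound for stochastic first-order methods in \cite{arjevani}.
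\end{remark}

Theorem~\ref{thm:rsc} is a global guarantee for sparse training. Partition the coordinates into blocks of size at least $k$, and let $\cX_k$ be the set of vectors with at most $k$ nonzero entries per block. One block gives top-$k$ pruning.

\begin{theorem}\label{thm:rsc}
In the setting of the first part of Theorem~\ref{thm:ncvx}, let $\varphi$ be the indicator of $\cX_k$. Let $x^*\in\cX_{k^*}$, with $k^*\le k$, satisfy
\[
f(x^*)\ge f(x)+\ip{\nabla f(x),x^*-x}+\frac\alpha2\norm{x^*-x}^2\qquad\text{for all }x\in\cX_k .
\]
Suppose $\beta:=\alpha-\lambda\sqrt{k^*/k}>0$, and put $\nu:=\beta\mu/(\beta+\mu)$. Then
\[
\E[f(x_T)]-f(x^*)\le\exp\Big(-\frac{\nu\lambda\eta T}{\Lambda}\Big)\Delta+\frac{\lambda\Lambda\eta\sigma^2}{2\mu\nu}.
\]
For large $T$, the choice $\eta=\Lambda\log T/(\nu\lambda T)$ makes the right side $\mathcal{O}(\log T/T)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rsc}.\end{proof}

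\begin{remark}
An admissible $\lambda$ exists whenever $k>(L/\alpha)^2k^*$. This is the threshold of hard thresholding with exact gradients \cite{liu}.
\end{remark}

The remaining results use diminishing stepsizes such that
\begin{equation}\label{eq:steps}
\eta_{t+1}\le\eta_t,\qquad \eta_{t+1}/\eta_t\to1,\qquad \sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty .
\end{equation}

\begin{theorem}\label{thm:as}
Suppose Assumptions \ref{as:noise}--\ref{as:phi} and \eqref{eq:steps} hold, $\lambda>L$, and $\eta_0\le\mu/(\lambda\Lambda)$. Then, almost surely:
\begin{enumerate}
\item[(i)] $\Fn_t\to0$, $x_{t+1}-x_t\to0$, and $\psi(x_t)$ converges;
\item[(ii)] every accumulation point of $\{x_t\}$ is $\lambda$-stationary;
\item[(iii)] if the distances between distinct points of $\cX$ are bounded away from zero, then $x_t$ equals one $\lambda$-stationary point for all large $t$.
\end{enumerate}
\end{theorem}
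\begin{proof}See Appendix~\ref{app:as}.\end{proof}

\begin{remark}
For pruning, part (i) shows that the sparsity pattern is eventually constant on almost every run whose nonzero weights stay bounded away from zero.
\end{remark}

Now let $\cX$ be finite, with at least two points. Call $x,x'\in\cX$ \textit{adjacent}, written $x\sim x'$, if their Voronoi cells share a face of dimension $d-1$. Define
\[
\La:=\max_{x\sim x'}\frac{2\,[f(x')-f(x)-\ip{\nabla f(x),x'-x}]}{\norm{x'-x}^2}\le L .
\]

\begin{theorem}\label{thm:adj}
Let $\varphi$ be the indicator of a finite set, and suppose Assumptions \ref{as:noise}--\ref{as:support} hold. Let $\eta_t=\eta_0(t+1)^{-\theta}$ with $\theta\in(1/2,1)$. Let $\lambda>0$ satisfy $\lambda\ge\La$ and
\begin{equation}\label{eq:generic}
\ip{\nabla f(x),x'-x}+\frac\lambda2\norm{x'-x}^2\ne0\qquad\text{for all }x\sim x' .
\end{equation}
Then, almost surely, $\Fn_t\to0$ and $x_t$ equals one $\lambda$-stationary point for all large $t$.
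\end{theorem}
\begin{proof}See Appendix~\ref{app:adj}.\end{proof}

\begin{remark}
Condition \eqref{eq:generic} excludes finitely many values of $\lambda$. On a product grid of spacing $b$, adjacent points differ in one coordinate, so $\La\le\max_i\sup\partial_{ii}f$ for twice differentiable $f$. By \eqref{eq:stat}, the limit satisfies $|\partial_if(x)|\le\lambda b/2$ for every weight that is not at an extreme level. As $\lambda\downarrow\La$, this is the best bound that any method can guarantee. Indeed, if $c$ is the center of a grid cube, the loss $\frac{\La}{2}\norm{x-c}^2$ has $|\partial_if|\ge\La b/2$ at every grid point.
\end{remark}

The converse extends the one-dimensional example of \cite{bai} to all nonconvex sets.

\begin{theorem}\label{thm:lower}
Let $\varphi$ be the indicator of a closed nonconvex set, and let $0<\lambda<L$. There are $c\in\R^d$ and $b>0$, depending only on the set, such that the loss $f(x)=\frac L2\norm{x-c}^2$ satisfies
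\[
\norm{\Fn(z)}\ge(L-\lambda)b/4\qquad\text{for all }z\in\R^d .
\]
Under Assumption~\ref{as:noise} and \eqref{eq:steps}, the sequence $\{x_t\}$ almost surely fails to converge. If the set is finite, this loss has $\La=L$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Convergence Analysis}

This section develops the tools for Theorems \ref{thm:ncvx}, \ref{thm:rsc}, and \ref{thm:as}. Throughout, Assumptions \ref{as:noise}--\ref{as:phi} hold and $\lambda>L$. The first lemma turns the excess damping into strong convexity.

\begin{lemma}\label{lem:h}
There is a $\mu$-strongly convex $h:\R^d\to\R$ with $\Lambda$-Lipschitz gradient such that $h(x)=\frac\lambda2\norm{x}^2-f(x)$ and $\nabla h(x)=\lambda x-\nabla f(x)$ for all $x\in\cX$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:h}.\end{proof}

Put $q:=\varphi+\frac\lambda2\norm{\cdot}^2$, so that $\psi=q-h$. With $v_t:=\lambda z_t$, $w_t:=\lambda\eta_t$, and $y_t:=\nabla h(x_t)-\delta_t$, the algorithm becomes
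\begin{equation}\label{eq:v}
v_{t+1}=(1-w_t)v_t+w_ty_t,\qquad x_t\in\arg\min_x\ \Phi_t(x),\qquad \Phi_t(x):=q(x)-\ip{v_t,x},
\end{equation}
and $\Fn_t=v_t-\nabla h(x_t)$. The analyses in \cite{qiu,huang} add a multiple of $\norm{\Fn_t}^2$ to $\psi(x_t)$. We add a Fenchel--Young gap instead:
\begin{equation}\label{eq:H}
R_t:=h(x_t)+h^*(v_t)-\ip{v_t,x_t},\qquad \cH_t:=\psi(x_t)+R_t=h^*(v_t)+\min_x\Phi_t(x).
\end{equation}
The last expression is Toland's dual objective \cite{toland}. It is continuous in $v_t$, although $\psi(x_t)$ and $R_t$ are not.

\begin{lemma}\label{lem:H}
Let $w_t\le\mu/\Lambda$. Then
\begin{gather}
\frac{\norm{\Fn_t}^2}{2\Lambda}\le R_t\le\frac{\norm{\Fn_t}^2}{2\mu},\label{eq:R}\\
\E_t[\cH_{t+1}]\le\cH_t-\frac{w_t}{2\Lambda}\norm{\Fn_t}^2+\frac{w_t^2\sigma^2}{2\mu},\label{eq:descent}\\
\mu\norm{x_{t+1}-x_t}\le\norm{\Fn_t}+\norm{\Fn_{t+1}}+w_t\norm{\delta_t}.\label{eq:jump}
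\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{app:H}.\end{proof}

Lemma~\ref{lem:H} yields the two rates. For Theorem~\ref{thm:as} it gives only $\sum_tw_t\norm{\Fn_t}^2<\infty$, which allows infinitely many brief jumps. We exclude these by a multistep argument. Fix a starting time $t$, with $w_r<1$ for all $r\ge t$. For $r\ge t$ and $s>t$, define
\begin{equation}\label{eq:weights}
\Pi_t:=\frac{1-w_t}{w_t},\quad \Pi_{r+1}:=\frac{\Pi_r}{1-w_r},\quad \omega_r:=w_r\Pi_{r+1},\quad \Omega_s:=\sum_{r=t}^{s-1}\omega_r,\quad a_r:=\frac{\omega_r}{\Omega_{r+1}} .
\end{equation}
These weights depend on $t$, and $\omega_t=1$. Let $\ell_r(x):=q(x)-\ip{y_r,x}$. Let $\bar y_s$, $\bar\delta_s$, and $\bar\ell_s$ be the averages of $y_r$, $\delta_r$, and $\ell_r(x_r)$ over $t\le r<s$, with weights $\omega_r/\Omega_s$. The multistep Lyapunov function is
\[
\cL_{t,s}:=h^*(\bar y_s)+\bar\ell_s .
\]
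It is the analogue of $\cH_s$ built from the window alone. An excursion that barely changes $\cH_s$ can therefore lower $\cL_{t,s}$ by a fixed amount.

\begin{lemma}\label{lem:L}
For all $s>t$ we have $\cL_{t,s}\ge\psi(x_s)$ and
\begin{gather}
\sum_{r=t}^{s-1}\omega_r\big[\psi(x_r)-\psi(x_s)+\ip{\delta_r,x_r-x_s}\big]\ge0,\label{eq:window}\\
\Omega_s\cL_{t,s}\le\sum_{r=t}^{s-1}\omega_r\big[\psi(x_r)+\ip{\delta_r-\bar\delta_s,x_r}\big]+\frac{\Omega_s\norm{\bar\delta_s}^2}{2\mu}.\label{eq:Lupper}
\end{gather}
If $a_s\le\mu/\Lambda$, then also
\begin{equation}\label{eq:Ldescent}
\E_s[\cL_{t,s+1}]\le\cL_{t,s}+\frac{a_s^2\sigma^2}{2\mu}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:L}.\end{proof}

These estimates combine as follows. If $R_t\ge\varepsilon$, then by \eqref{eq:window} the residuals of the next $K$ steps add up to at least a multiple of $\log K$, with probability bounded away from zero. By \eqref{eq:Lupper}, $\cL_{t,t+K}$ then lies below $\cH_t$ by order $(\log K)/K$. By \eqref{eq:Ldescent}, all later noise restores only order $1/K$ in expectation. Since $\cH_t$ converges, this can happen only finitely often.

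Theorem~\ref{thm:adj} uses a different mechanism. With probability bounded away from zero, the latent weights leave a Voronoi cell through a single face across which the loss decreases. This resembles asynchronous updating in Hopfield networks \cite{hopfield}, and the last step is the absorption argument familiar from weakly acyclic games \cite{young}. The main task is to keep the probability bounded below as $\eta_t\to0$.

\section{An Illustrative Example}

Let $\cX=\{-1,1\}^d$ with $d\ge2$, and let $f(x)=\frac12(\mathbf 1^\top x)^2$. Then $L=d$ and $\La=1$. By \eqref{eq:stat}, a point is $\lambda$-stationary exactly when $|\mathbf 1^\top x|\le\lambda$.

For $\lambda>L$, every point is therefore stationary. For $\lambda\in(1,2)$, the stationary points are the global minimizers, and \eqref{eq:generic} holds. Under the noise and stepsize conditions of Theorem~\ref{thm:adj}, damped STE then freezes almost surely at a global minimizer, from any starting point.

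Now use exact gradients, start from $z_0=\mathbf 1$, and round ties upward. All coordinates of $z_t$ stay equal, so $x_t=\pm\mathbf 1$ is a global maximizer for every $t$. This holds for all stepsizes and all $\lambda$, and hence also for projected gradient descent. Thus Assumption~\ref{as:support} cannot simply be dropped from Theorem~\ref{thm:adj}.

\section{Conclusion}

Viewing damped STE as a normal map method gives exact worst-case damping thresholds for hard quantization and pruning. Above the curvature of the loss on the feasible set, the method converges at the optimal rate and its oscillations stop. On finite sets with noise of full support, the curvature between adjacent points suffices. We have no rate in this second regime. We also do not treat the boundary value $\lambda=L$ for general sets, momentum, adaptive preconditioning, or learned grids.

\appendix

\section{Proofs of Preliminary Results}

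Besides standard martingale convergence theorems, we use the following published results.

\begin{lemma}\label{lem:tools}
In (a) and (b), let $M_n=X_1+\dots+X_n$ be a square-integrable martingale, and let $V_n$ be the conditional variance of the mean-zero increment $X_n$.
\begin{enumerate}
\item[(a)] \cite{dubins} For $c_1,c_2>0$, $\ \PP(\exists n: M_n\ge c_1+c_2\sum_{i\le n}V_i)\le1/(1+c_1c_2)$.
\item[(b)] \cite{chow} For positive nondecreasing constants $B_n$, $\ \PP(\exists n:|M_n|\ge B_n)\le\sum_n\E[X_n^2]/B_n^2$.
\item[(c)] \cite{robbins} Let $U_n,W_n\ge0$ be adapted, and suppose $\E_n[U_{n+1}]\le U_n-W_n+e_n$ for summable constants $e_n\ge0$. Then almost surely $U_n$ converges and $\sum_nW_n<\infty$.
\item[(d)] \cite{azagra} Let $E\subseteq\R^d$, $h_0:E\to\R$, $G:E\to\R^d$, and $M>0$. Suppose that for all $x,x'\in E$,
\[
h_0(x')-h_0(x)-\ip{G(x),x'-x}\ge\frac{\norm{G(x')-G(x)}^2}{2M}.
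\]
Then $h_0$ extends to a convex function on $\R^d$ whose gradient is $M$-Lipschitz and equals $G$ on $E$.
\item[(e)] \cite{hoffman} For every feasible finite system of linear inequalities, there is a constant $H$ such that the distance from any point to the solution set is at most $H$ times the largest violation at that point.
\end{enumerate}
\end{lemma}

The next lemma holds for every $\lambda>0$.

\begin{lemma}\label{lem:steps}
Suppose Assumptions \ref{as:noise}--\ref{as:phi} and \eqref{eq:steps} hold.
\begin{enumerate}
\item[(a)] For each integer $K\ge1$ and all large $t$, the weights \eqref{eq:weights} satisfy $\omega_r\in[1/2,2]$ for $t\le r\le t+K$, and $\sum_{s\ge t+K}a_s^2\le3/K$.
\item[(b)] Almost surely, if $x_t$ converges to a point of $\cX$, then $\Fn_t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\omega_t=1$ and $\omega_{r+1}/\omega_r=w_{r+1}/[w_r(1-w_{r+1})]\to1$. Next, $\omega_r=\Pi_{r+1}-\Pi_r$, so $\Omega_{s+1}=\Pi_{s+1}-\Pi_t$. Let $S:=\sum_{r=t}^sw_r\ge(s-t+1)w_s$. Since $\prod_{r=t}^s(1-w_r)\le1/(1+S)$,
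\[
a_s=\frac{w_s}{1-\prod_{r=t}^s(1-w_r)}\le w_s+\frac{1}{s-t+1}.
\]
Hence $\sum_{s\ge t+K}a_s^2\le2\sum_{s\ge t}w_s^2+2/K$, which is at most $3/K$ for large $t$.

(b) The martingale series $\sum_rw_r\delta_r$ converges almost surely, so $e_t:=\sum_{r\ge t}w_r\delta_r\to0$. With $G_t:=\lambda x_t-\nabla f(x_t)$, we have
\[
v_{t+1}-e_{t+1}=(1-w_t)(v_t-e_t)+w_t(G_t-e_t).
\]
If $x_t$ converges in $\cX$, then $G_t$ converges. Because $\sum_tw_t=\infty$, the sequence $v_t$ has the same limit, and $\Fn_t=v_t-G_t\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:h}}\label{app:h}

If $\nabla f$ is $L$-Lipschitz on $\R^d$, take $h=\frac\lambda2\norm{\cdot}^2-f$. Otherwise, define $h_0(x):=\frac{\lambda-\mu}{2}\norm{x}^2-f(x)$ and $G(x):=(\lambda-\mu)x-\nabla f(x)$ on $\cX$. By \eqref{eq:const}, $\lambda-\mu-L=\mu$. Assumption~\ref{as:smooth} therefore gives
\[
h_0(x')-h_0(x)-\ip{G(x),x'-x}\ge\frac\mu2\norm{x'-x}^2\ge\frac{\mu\norm{G(x')-G(x)}^2}{2(\lambda+\bar L)^2}.
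\]
Extend $h_0$ by Lemma~\ref{lem:tools}(d) with $M=(\lambda+\bar L)^2/\mu$, and add $\frac\mu2\norm{\cdot}^2$. \qed

\subsection{Proof of Lemma \ref{lem:H}}\label{app:H}

\textit{Step I: Bounding $R_t$.} The conjugate $h^*$ is $(1/\Lambda)$-strongly convex, its gradient is $(1/\mu)$-Lipschitz, and $\nabla h^*(\nabla h(x))=x$. Since $h^*(\nabla h(x))=\ip{\nabla h(x),x}-h(x)$, we have
\[
R_t=h^*(v_t)-h^*(\nabla h(x_t))-\ip{x_t,v_t-\nabla h(x_t)}.
\]
This is a Bregman divergence of $h^*$ between two points that differ by $\Fn_t$, which proves \eqref{eq:R}.

\textit{Step II: An averaging step.} Let $u$ be $\cF_t$-measurable and let $0<a\le\mu/\Lambda$. Put $u^+:=(1-a)u+ay_t$ and $D:=u-\nabla h(x_t)$, so that $u^+-u=-a(D+\delta_t)$. Smoothness of $h^*$ gives
\[
h^*(u^+)-h^*(u)-\ip{x_t,u^+-u}\le-a\ip{\nabla h^*(u)-x_t,D+\delta_t}+\frac{a^2}{2\mu}\norm{D+\delta_t}^2 .
\]
Strong convexity of $h^*$ gives $\ip{\nabla h^*(u)-x_t,D}\ge\norm{D}^2/\Lambda$. Therefore
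\begin{equation}\label{eq:avg}
\E_t\big[h^*(u^+)-h^*(u)-\ip{x_t,u^+-u}\big]\le-\frac{a}{2\Lambda}\norm{D}^2+\frac{a^2\sigma^2}{2\mu}.
\end{equation}

\textit{Step III: Descent and increments.} We have $\min\Phi_{t+1}\le\Phi_{t+1}(x_t)=\min\Phi_t-\ip{x_t,v_{t+1}-v_t}$. So \eqref{eq:descent} follows from \eqref{eq:H} and \eqref{eq:avg} with $u=v_t$ and $a=w_t$. Finally,
\[
\nabla h(x_{t+1})-\nabla h(x_t)=(1-w_t)\Fn_t-\Fn_{t+1}-w_t\delta_t ,
\]
and strong convexity of $h$ gives \eqref{eq:jump}. \qed

If $w_t\le\mu/\Lambda$ for all $t$, induction on \eqref{eq:descent} shows that $\cH_t\ge\psi^*$ is integrable. Hence $\psi(x_t)$ is integrable, and $\Fn_t$, $v_t$, and $x_t=\nabla h^*(v_t-\Fn_t)$ are square integrable. This justifies the expectations below.

\subsection{Proof of Lemma \ref{lem:L}}\label{app:L}

All sums run over $t\le r<s$.

\textit{Step I: Comparing $x_s$ with the window.} By \eqref{eq:v} and \eqref{eq:weights}, $\Pi_{r+1}\Phi_{r+1}=\Pi_r\Phi_r+\omega_r\ell_r$. Since $x_{r+1}$ minimizes $\Phi_{r+1}$,
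\[
\Pi_{r+1}\Phi_{r+1}(x_{r+1})\le\Pi_r\Phi_r(x_r)+\omega_r\ell_r(x_r).
\]
Summing over $r$ gives
\[
\Pi_t\Phi_t(x_s)+\sum\omega_r\ell_r(x_s)=\Pi_s\Phi_s(x_s)\le\Pi_t\Phi_t(x_t)+\sum\omega_r\ell_r(x_r).
\]
As $\Phi_t(x_t)\le\Phi_t(x_s)$, we obtain
\begin{equation}\label{eq:leader}
\sum\omega_r[\ell_r(x_r)-\ell_r(x_s)]\ge0,\qquad\text{that is,}\qquad \bar\ell_s\ge q(x_s)-\ip{\bar y_s,x_s}.
\end{equation}
The second form and the Fenchel--Young inequality give $\cL_{t,s}\ge\psi(x_s)$. By convexity of $h$,
\[
\ell_r(x_r)-\ell_r(x_s)\le\psi(x_r)-\psi(x_s)+\ip{\delta_r,x_r-x_s},
\]
so the first form gives \eqref{eq:window}.

\textit{Step II: Upper bounding $\cL_{t,s}$.} We have $\ell_r(x_r)=\psi(x_r)-h^*(\nabla h(x_r))+\ip{\delta_r,x_r}$. Moreover, $\bar y_s$ is the weighted average of the points $\nabla h(x_r)-\bar\delta_s$. Jensen's inequality and smoothness of $h^*$ give
\[
\Omega_sh^*(\bar y_s)\le\sum\omega_r\Big[h^*(\nabla h(x_r))-\ip{x_r,\bar\delta_s}+\frac{\norm{\bar\delta_s}^2}{2\mu}\Big].
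\]
Adding $\Omega_s\bar\ell_s$ proves \eqref{eq:Lupper}.

\textit{Step III: Descent.} We have $\bar y_{s+1}=(1-a_s)\bar y_s+a_sy_s$. By \eqref{eq:leader},
\[
\bar\ell_{s+1}-\bar\ell_s=a_s\big(\ell_s(x_s)-\bar\ell_s\big)\le-\ip{x_s,\bar y_{s+1}-\bar y_s}.
\]
Applying \eqref{eq:avg} at time $s$, with $u=\bar y_s$ and $a=a_s$, proves \eqref{eq:Ldescent}. \qed

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:ncvx}}\label{app:ncvx}

Sum \eqref{eq:descent} over $t<T$ with $w_t=\lambda\eta$, and use $\cH_T\ge\psi^*$ and $\cH_0-\psi^*\le\Delta$. This gives the first bound. In the special case, $\mu=L$ and $\Lambda=3L$. The stepsize condition becomes $\eta\le1/(6L)$, and the bound becomes $3\Delta/(\eta T)+6L\eta\sigma^2$. For the stated $\eta$, this is at most $18L\Delta/T+6\sqrt{2L\Delta\sigma^2/T}$. \qed

\subsection{Proof of Theorem \ref{thm:rsc}}\label{app:rsc}

We use the relative concavity inequality of \cite{liu}: for $x=Q(z)$,
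\begin{equation}\label{eq:rc}
\ip{z-x,x^*-x}\le\tfrac12\sqrt{k^*/k}\,\norm{x^*-x}^2 .
\end{equation}
For completeness we prove it for one block; the general case follows by summation. Let $S$ be the $k$ retained indices, let $\vartheta:=\min_{i\in S}|z_i|$, and let $j\le k^*$ be the number of nonzero entries of $x^*$ outside $S$. The left side is at most $\vartheta\sqrt j\,\norm{x^*_{S^c}}$, so we may assume $j\ge1$. The vector $x^*$ vanishes on at least $k-k^*+j$ indices of $S$. Hence
\[
\norm{x^*-x}^2\ge\norm{x^*_{S^c}}^2+(k-k^*+j)\vartheta^2\ge2\vartheta\sqrt{k-k^*+j}\,\norm{x^*_{S^c}} .
\]
Since $j/(k-k^*+j)\le k^*/k$, inequality \eqref{eq:rc} follows.

Substitute $\nabla f(x_t)=\Fn_t-\lambda(z_t-x_t)$ into the hypothesis and apply \eqref{eq:rc}. This gives
\[
f(x_t)-f(x^*)\le\ip{\Fn_t,x_t-x^*}-\frac\beta2\norm{x_t-x^*}^2\le\frac{\norm{\Fn_t}^2}{2\beta}.
\]
Together with \eqref{eq:R}, we get $\norm{\Fn_t}^2\ge2\nu(\cH_t-f(x^*))$. So \eqref{eq:descent} yields
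\[
\E[\cH_{t+1}-f(x^*)]\le\Big(1-\frac{\nu\lambda\eta}{\Lambda}\Big)\E[\cH_t-f(x^*)]+\frac{\lambda^2\eta^2\sigma^2}{2\mu}.
\]
Unroll this recursion, and use $f(x_T)\le\cH_T$ and $\cH_0-f(x^*)\le\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:as}}\label{app:as}

\textit{Step I: Consequences of one-step descent.} By \eqref{eq:descent} and Lemma~\ref{lem:tools}(c), almost surely $\cH_t\to\cH_\infty$ and $\sum_tw_t\norm{\Fn_t}^2<\infty$. The limit is integrable by Fatou's lemma. By \eqref{eq:R}, the sequence $\Fn_t$ is bounded and $\liminf R_t=0$. Thus $\limsup\psi(x_t)=\cH_\infty$. Also $\sum_tw_t^2\norm{\delta_t}^2<\infty$ almost surely. Hence $v_{t+1}-v_t\to0$, and $x_{t+1}-x_t$ is bounded by \eqref{eq:jump}.

Fix $\varepsilon>0$. We show that almost surely $R_t\ge\varepsilon$ only finitely often. Let $K\ge\max\{2,3\Lambda^2/\mu^2\}$ be an integer, to be chosen in Step V. Let $t$ be large enough for Lemma~\ref{lem:steps}(a). Then $a_s\le\mu/\Lambda$ for all $s\ge t+K$. By Lemmas~\ref{lem:L} and \ref{lem:tools}(c), $\cL_{t,s}$ converges as $s\to\infty$, to a limit that is at least $\limsup\psi(x_s)=\cH_\infty$. The conditional Fatou lemma and \eqref{eq:Ldescent} give
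\begin{equation}\label{eq:future}
\E_{t+K}[\cH_\infty]\le\cL_{t,t+K}+\frac{3\sigma^2}{2\mu K}.
\end{equation}

\textit{Step II: Measuring the window from time $t$.} Let $c:=\nabla h^*(v_t)$. For $r\ge t$, put
\[
\rho_r:=h(x_r)+h^*(v_t)-\ip{v_t,x_r}\ge\frac\mu2\norm{x_r-c}^2,\qquad \kappa_r:=\Phi_t(x_r)-\Phi_t(x_t).
\]
Then $\rho_t=R_t$, and \eqref{eq:H} gives
\begin{equation}\label{eq:psi}
\psi(x_r)=\cH_t-\rho_r+\kappa_r .
\end{equation}
Optimality of $x_t$ and $x_r$ gives $0\le\kappa_r\le\ip{v_r-v_t,x_r-x_t}$. By Step I, the error $\mathcal E_t:=\sum_{r=t}^{t+K-1}\omega_r\kappa_r$ therefore tends to zero almost surely as $t\to\infty$.

\textit{Step III: A favorable event.} For $1\le j\le K$, define the following sums over $t\le r<t+j$:
\[
A_j:=\sum\omega_r\rho_r,\qquad M_j:=\sum\omega_r\ip{\delta_r,x_r-c},\qquad N_j:=\sum\omega_r\delta_r .
\]
Put $\pi:=\mu\varepsilon/(\mu\varepsilon+64\sigma^2)$ and $S_K:=\sum_{j=1}^{K-1}1/j$. Let $G_t\in\cF_{t+K}$ be the event that
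\[
M_j\le\frac{\varepsilon+A_j}{4}\ \text{ for all }j\le K,\qquad
\sum_{j=1}^{K-1}\frac{\norm{N_j}^2}{j^2}\le\frac{16\sigma^2S_K}{\pi},\qquad
\norm{N_K}^2\le\frac{16\sigma^2K}{\pi}.
\]
The conditional variances of the increments of $M_j$ sum to at most $4\sigma^2A_j/\mu$. Apply Lemma~\ref{lem:tools}(a), given $\cF_t$, with $c_1=\varepsilon/4$ and $c_2=\mu/(16\sigma^2)$. It shows that the first condition holds with probability at least $\pi$. Since $\E_t\norm{N_j}^2\le4\sigma^2j$, each of the other two fails with probability at most $\pi/4$ by Markov's inequality. Thus
\begin{equation}\label{eq:prob}
\PP(G_t\,|\,\cF_t)\ge\pi/2 .
\end{equation}

\textit{Step IV: The residual persists.} In this step and the next, suppose that $G_t$ occurs, $R_t\ge\varepsilon$, and $\mathcal E_t\le\varepsilon/4$. Then $A_j\ge\varepsilon$, and so
\begin{equation}\label{eq:net}
A_j-M_j-\mathcal E_t\ge A_j/4\qquad(1\le j\le K).
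\end{equation}
Insert \eqref{eq:psi} into \eqref{eq:window} with $s=t+j$. Using $\kappa_s\ge0$, $\Omega_s\le2j$, and \eqref{eq:net}, we obtain
\[
2j\rho_{t+j}+\norm{N_j}\sqrt{2\rho_{t+j}/\mu}\ \ge\ \varepsilon/4 .
\]
The second term is at most $\varepsilon/8+4\rho_{t+j}\norm{N_j}^2/(\mu\varepsilon)$. Hence $\rho_{t+j}\ge\varepsilon/(8D_j)$, where $D_j:=2j+4\norm{N_j}^2/(\mu\varepsilon)$. By the Cauchy--Schwarz inequality and the definition of $G_t$,
\begin{equation}\label{eq:log}
A_K\ge\frac{\varepsilon}{16}\sum_{j=1}^{K-1}\frac1{D_j}\ge\frac{\varepsilon}{16}\cdot\frac{S_K^2}{\sum_{j=1}^{K-1}D_j/j^2}\ge C_\varepsilon S_K,
\qquad C_\varepsilon:=\frac{\varepsilon/16}{2+64\sigma^2/(\pi\mu\varepsilon)} .
\end{equation}
The constant $C_\varepsilon$ does not depend on $K$.

\textit{Step V: A permanent decrease.} Write $\Omega:=\Omega_{t+K}\in[K/2,2K]$ and $\bar\delta:=N_K/\Omega$. Since $\sum_r\omega_r(\delta_r-\bar\delta)=0$, we may replace $x_r$ by $x_r-c$ in the inner products of \eqref{eq:Lupper}. Also $|\ip{\bar\delta,x_r-c}|\le\rho_r/8+4\norm{\bar\delta}^2/\mu$. With \eqref{eq:psi} and \eqref{eq:net}, this gives
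\[
\Omega(\cL_{t,t+K}-\cH_t)\le-A_K+\mathcal E_t+M_K+\frac{A_K}{8}+\frac{9\norm{N_K}^2}{2\mu\Omega}\le-\frac{A_K}{8}+\frac{144\sigma^2}{\pi\mu}.
\]
Choose $K$ so large that $C_\varepsilon S_K/8\ge147\sigma^2/(\pi\mu)+2\varepsilon$. Then \eqref{eq:future} and \eqref{eq:log} yield
\begin{equation}\label{eq:drop}
\E_{t+K}[\cH_\infty]\le\cH_t-\varepsilon/K .
\end{equation}

\textit{Step VI: Conclusion.} Almost surely, both $\E_{t+K}[\cH_\infty]$ and $\cH_t$ converge to $\cH_\infty$, so \eqref{eq:drop} holds only finitely often. Since $\mathcal E_t\to0$, the event $\{R_t\ge\varepsilon\}\cap G_t$ also occurs only finitely often. Apply the conditional Borel--Cantelli lemma along each residue class of $t$ modulo $K$. By \eqref{eq:prob}, it gives $\sum_t\mathbf 1\{R_t\ge\varepsilon\}<\infty$ almost surely. Letting $\varepsilon$ run through a sequence that tends to zero, we obtain $R_t\to0$.

Part (i) now follows from \eqref{eq:H}, \eqref{eq:R}, and \eqref{eq:jump}. For (ii), let $x_t\to x$ along a subsequence. Lower semicontinuity gives $x\in\cX$. Along the same subsequence, $v_t=\nabla h(x_t)+\Fn_t\to\nabla h(x)$. Passing to the limit in $\Phi_t(x_t)\le\Phi_t(x')$ shows that $x$ minimizes $q-\ip{\nabla h(x),\cdot}$, which is \eqref{eq:stat}. Part (iii) follows from (i) and (ii). \qed

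\subsection{Proof of Theorem \ref{thm:adj}}\label{app:adj}

Write the update as $z_{r+1}=(1-w_r)z_r+w_ru_r$, where $u_r:=x_r-g(x_r;\xi_r)/\lambda$. For $x\sim x'$, define the affine margin
\[
m_{x,x'}(z):=\tfrac12\norm{z-x'}^2-\tfrac12\norm{z-x}^2=\ip{x-x',z-x}+\tfrac12\norm{x-x'}^2 .
\]
The Voronoi cell $C_x$ is the set where all margins of $x$ are nonnegative. Where they are all positive, $Q(z)=x$. Put $m^*_{x,x'}:=m_{x,x'}(x-\nabla f(x)/\lambda)$. Since $\lambda\ge\La$,
\[
\lambda m^*_{x,x'}=\ip{\nabla f(x),x'-x}+\frac\lambda2\norm{x'-x}^2\ge f(x')-f(x).
\]
By \eqref{eq:generic}, there are constants with $0<\underline m\le|m^*_{x,x'}|\le\overline m$ for all adjacent pairs. Call the face $C_x\cap C_{x'}$ of $C_x$ \textit{attracting} if $m^*_{x,x'}<0$, and \textit{repelling} otherwise. For an attracting face, $f(x')<f(x)$.

Let $r_0$ be a quarter of the smallest distance between points of $\cX$. On the ball $B(x,r_0)$, all margins of $x$ are at least $4r_0^2$. Assumption~\ref{as:support} and a finite covering argument give the following fact.
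\begin{itemize}
\item[$(*)$] Given $\cF_r$, the probability that $u_r$ falls in a ball of radius $r_0$ is bounded away from zero, uniformly over $r$ and over $\cF_r$-measurable centers in a fixed bounded set.
\end{itemize}

We prove this claim. \textit{There are $\pi>0$ and $t_0$ such that, for every $t\ge t_0$ and every value of $z_t$, with conditional probability at least $\pi$ either $x_s=x_t$ for all $s\ge t$, or $f(x_s)<f(x_t)$ for some $s>t$.}

Let $x:=x_t$. Below, $K$ is a large integer that depends only on the problem, and $t_0$ is large given $K$.

\textit{Step I: Moving away from the boundary.} Fix an integer $J>K/(2r_0^2)$ and let $t':=t+J$. By $(*)$, with probability bounded away from zero, $u_r\in B(x,r_0)$ for $t\le r<t'$. In that case $x_r=x$ up to time $t'$. For large $t$, every margin of $x$ at $z_{t'}$ is then at least
\[
4r_0^2\Big(1-\prod_{r=t}^{t'-1}(1-w_r)\Big)\ge2r_0^2Jw_{t'}>Kw_{t'} .
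\]
Condition on such a state. From time $t'$, consider the auxiliary process that uses the same samples but keeps the quantized point equal to $x$. It agrees with the algorithm as long as all its margins are positive. Each of its margins obeys
\[
m_{r+1}=(1-w_r)m_r+w_r(m^*+\zeta_r).
\]
Here the $\zeta_r$ are independent and have mean zero. Their variance is at most $\varsigma^2$, where $\varsigma:=\sigma\,\mathrm{diam}(\cX)/\lambda$.

\textit{Step II: Repelling faces are rarely reached.} Let $m^*\ge\underline m$, and use the weights \eqref{eq:weights} with starting time $t'$. Since $\Pi_{t'}m_{t'}\ge K/2$,
\[
\Pi_{s+1}m_{s+1}\ge B_s+\sum_{r=t'}^s\omega_r\zeta_r,\qquad B_s:=K/2+\underline m\,\Omega_{s+1}.
\]
By Lemma~\ref{lem:steps}(a), $\omega_s/B_s\le4/K$ for the first $K$ indices. For the rest, $\omega_s/B_s\le a_s/\underline m$. By Lemmas~\ref{lem:tools}(b) and \ref{lem:steps}(a), the probability that this margin is ever nonpositive is at most $\varsigma^2(16+3/\underline m^2)/K$.

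\textit{Step III: Attracting faces are approached before they are crossed.} Let $m^*\le-\underline m$. Put $Y_r:=m_r/w_r$ and $\tau:=\inf\{r\ge t':Y_r\le K\}$. Then
\[
Y_{r+1}=\frac{w_r}{w_{r+1}}\big[(1-w_r)Y_r+m^*+\zeta_r\big].
\]
Because $\theta<1$, for large $r$ we have $w_r/w_{r+1}\in[1,2]$ and $(1-w_r)w_r/w_{r+1}\in[3/4,1]$. Take $K\ge\max\{8\overline m,4\varsigma^2/\underline m\}$. For $r<\tau$, the conditional mean of $Y_{r+1}$ lies in $[Y_r/2,\,Y_r-\underline m]$, and its conditional variance is at most $4\varsigma^2$. Chebyshev's inequality and the bound $(u-c)_+\le u^2/(4c)$, valid for $c>0$, give
\[
\PP(Y_{r+1}\le0\,|\,\cF_r)\le\frac{16\varsigma^2}{Y_r^2},\qquad
\E_r[(Y_{r+1})_+]\le Y_r-\underline m+\frac{2\varsigma^2}{Y_r}\le Y_r-\frac{\underline m}{2}.
\]
The second bound shows that $\tau<\infty$ almost surely. The function $\chi(y):=y/(y+K)$ is concave on $[0,\infty)$ and takes values in $[0,1]$. For $y\ge K$ it satisfies $\chi'(y)\ge K/(4y^2)$. Hence, for $r<\tau$,
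\[
\E_r[\chi((Y_{r+1})_+)]\le\chi(Y_r)-\frac{\underline mK}{8Y_r^2}.
\]
Summing gives $\E_{t'}\sum_{t'\le r<\tau}Y_r^{-2}\le8/(\underline mK)$. Therefore $Y_\tau\le0$ has probability at most $128\varsigma^2/(\underline mK)$.

\textit{Step IV: Entering a better cell.} Choose $K$ so that the failure probabilities in Steps II and III add up to at most $1/2$ over all faces of $C_x$. If no face is attracting, then with probability at least $1/2$ we have $x_s=x$ forever.

Otherwise, let $\tau$ be the smallest stopping time of an attracting face. With probability at least $1/2$, all margins are positive up to and including time $\tau$. On this event, $z_\tau\in C_x$ and $m_{x,x'}(z_\tau)\le Kw_\tau$ for some attracting face. Lemma~\ref{lem:tools}(e) gives a point $\hat z\in C_x\cap C_{x'}$ with $\norm{z_\tau-\hat z}\le HKw_\tau$, where $H$ depends only on $\cX$. Now write
\[
z_{\tau+1}=(1-w_\tau)\hat z+w_\tau\Big[u_\tau+\frac{1-w_\tau}{w_\tau}(z_\tau-\hat z)\Big].
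\]
By $(*)$, the bracket lies in $B(x',r_0)$ with probability bounded away from zero. In that case all margins of $x'$ are positive at $z_{\tau+1}$. So $x_{\tau+1}=x'$ and $f(x')<f(x)$. This proves the claim.

\textit{Step V: Conclusion.} Let $E$ be the event that $x_t$ is eventually constant. The loss takes at most $|\cX|$ values on $\cX$. Applying the claim at successive stopping times therefore gives $\PP(E\,|\,\cF_t)\ge\pi^{|\cX|}$ for all $t\ge t_0$. L\'evy's zero--one law yields $\PP(E)=1$. By Lemma~\ref{lem:steps}(b), $\Fn_t\to0$. If $x$ is the final value, then $z_t\to x-\nabla f(x)/\lambda$. This limit lies in the closed cell $C_x$, so $x$ is $\lambda$-stationary. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

By the Bunt--Motzkin theorem, a closed subset of $\R^d$ is convex if every point has a unique nearest point in it. Hence some $c\in\R^d$ has two distinct nearest points $x',x''\in\cX$. Put $b:=\norm{x'-x''}$.

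Fix $z$ and let $x=Q(z)$. After exchanging $x'$ and $x''$ if necessary, we have $\norm{x'-x}\ge b/2$. The inequalities $\norm{c-x'}\le\norm{c-x}$ and $\norm{z-x}\le\norm{z-x'}$ give
\[
\ip{c-x,x'-x}\ge\tfrac12\norm{x'-x}^2\ge\ip{z-x,x'-x}.
\]
Since $\Fn(z)=L(x-c)+\lambda(z-x)$, it follows that
\[
\ip{\Fn(z),x'-x}\le-\frac{L-\lambda}{2}\norm{x'-x}^2 .
\]
Thus $\norm{\Fn(z)}\ge(L-\lambda)b/4$. By Lemma~\ref{lem:steps}(b), the sequence $\{x_t\}$ almost surely does not converge. Finally, every quotient in the definition of $\La$ equals $L$ for this loss. \qed

\end{document}
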